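# Undecidability of Guaranteed Reachable Set Approximation for Three-Dimensional Time-Varying Systems with Changed Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state is guaranteed to be reachable if every system whose vector field lies within a given distance of the nominal one can reach it. We prove that no general algorithm approximates the set of such states from the inside, even for polynomial systems $\dot x=\rho(t,x)u$ in $\mathbb R^3$ on a unit horizon. For every rational $\theta\in(0,1]$, no algorithm distinguishes systems for which all changes of size at most $1$ leave the unit ball reachable from systems for which two changes of size at most $\theta$ have disjoint reachable sets. The changes are locally Lipschitz in the state, may depend on time, and are bounded in magnitude only. The proof encodes Hilbert's tenth problem in the braiding of the reachable set. For piecewise polynomial systems in dimension 13, undecidability persists under bounds on the derivatives of the change. On the positive side, for systems with bounded trajectories and convex velocity sets, polynomial barriers describe the guaranteed reachable set exactly. If the system is also polynomial and control-affine with a convex semialgebraic input set, the best inner approximation obtainable from a trajectory deviation bound alone is determined, up to one level set, by a computable function.

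## I. Introduction

Reachability analysis is used after a fault to determine which goals a system can still attain. Since the new dynamics are rarely known exactly, the relevant object is the *guaranteed reachable set* (GRS), consisting of the states that are reachable in every model consistent with the available information. An inner approximation of the GRS gives destinations to which a planner may commit before the fault has been identified.

Inner approximations under uncertainty have been obtained by interval methods [4], polynomial optimization [5], and Hamilton–Jacobi equations [6]. Shafa and Ornik [3] bound a GRS from the inside using only local data and Lipschitz constants. El-Kebir, Pirosmanishvili, and Ornik [1], extending [2], assume that the changed vector field lies within a known distance of the nominal one. They derive a bound on the trajectory deviation and shrink the nominal reachable set by that amount. All of these methods aim at sufficient conditions. Even an exactly solved differential game can be conservative, because it grants the disturbance discontinuous strategies, which are stronger than continuous ones [7], [8]. This raises the question of how much conservatism could be removed by unlimited computation.

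In this work, we show that, in the uncertainty model of [1], every sound algorithm fails completely on some systems. We consider $\dot x=\rho(t,x)u$ in $\mathbb R^3$, with $\rho$ a polynomial and $\|u\|\le1$. It is undecidable whether the GRS for changes of size $1$ contains the unit ball or the GRS for changes of size $\theta$ is empty, however small the fixed rational $\theta>0$ may be. A sound algorithm must therefore certify no state at all for some systems whose GRS is large. This remains true if it only has to be correct for changes a million times smaller than the specified ones.

Undecidability in reachability is usually attributed to unbounded time or infinite precision. Bounded problems become decidable once a tolerance is allowed [9], and decidability, completeness, and complexity bounds are known for several notions of robust reachability [10]–[12]. Our systems have a bounded horizon, bounded trajectories, and an arbitrarily wide tolerance. The difficulty comes from the quantifier over vector fields in the definition of the GRS.

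The closest result known to us is that of Franek and Krčál [13], who used [14] to show that the robustness of a zero of a static map cannot be approximated. We adapt that approach to treat bounded derivatives in dimension 13. Dimension three needs a different mechanism. An unknown vector field moves uncontrolled states by homeomorphisms, so it may braid reachable curves but cannot pass them through one another. We force it to choose one braid and then test that braid several times.

We also identify two things that can be computed, under the assumptions stated below: outer approximations converging to the GRS, and the best inner approximation that uses only a deviation bound.

Section II contains the problem statement and two preliminary results. The main theorem is proved in Section III, and deviation bounds are treated in Section IV. Section V concludes. The Appendix covers higher dimensions and bounded derivatives.

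## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm, and $s_+=\max\{s,0\}$. The closed Euclidean ball of radius $r$ about the origin is $\mathcal B_r$. The set of points at Euclidean distance at most $\delta$ from $X$ is $X_{+\delta}$.

### A. Problem Statement

The nominal system is
$$\dot x=f(t,x,u),\qquad x(0)=x_0\in\mathbb R^n,\qquad t\in[0,T],$$
with measurable controls taking values in a compact set $\mathcal U$. We call dynamics $g$ *regular* if $g$ is continuous, is locally Lipschitz in $x$ uniformly in $(t,u)$, and has convex velocity sets $g(t,x,\mathcal U)$. We assume that $f$ is regular. The set of states reachable from $x_0$ at time $t$ under $g$ is $\mathbb X_t(g)$.

**Definition 1** (Guaranteed reachable set). A *$\gamma$-perturbation* of $f$ is a regular $g$ with $\|g-f\|\le\gamma$ everywhere. The GRS is
$$\mathbb G_\gamma=\bigcap\{\mathbb X_T(g): g\text{ is a }\gamma\text{-perturbation of }f\}.$$

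The bound is that of [1, Assumption 2], with constant $\gamma$. The control may depend on $g$. A *wind* is a smooth vector field $d(t,x)$; it gives the perturbation $f+d$.

**Assumption 1.** All solutions of $\dot x\in f(t,x,\mathcal U)+\mathcal B_\gamma$ from $x_0$ remain in the interior of a given compact box $\Omega$.

Under this assumption, the trajectory set of each $\gamma$-perturbation is compact by Filippov's theorem [15]. We call a system *polynomial* if $f$ is a polynomial, $\mathcal U$ is semialgebraic, and all data, including $\Omega$, are rational. The following is a minimal requirement on an inner approximation method.

**Problem 1** (Inner approximation of the GRS). Fix a rational $\theta\in(0,1]$. Find an algorithm that takes a polynomial system satisfying Assumption 1 with $\gamma=1$, outputs only points of $\mathbb G_\theta$, and outputs at least one point whenever $\mathcal B_1\subseteq\mathbb G_1$. It need not terminate on other inputs.

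### B. Barrier Characterization of the GRS

We first describe the complement of the GRS. The smoothing argument is the usual one from convex duality and converse barrier theorems [16], [17].

**Proposition 1.** *Let Assumption 1 hold with $\gamma>0$, and let $y\in\Omega$. The following are equivalent:*

*(i) $y\notin\mathbb G_\gamma$;*

*(ii) some polynomial $\phi(t,x)$ with rational coefficients satisfies $\phi(0,x_0)<0<\phi(T,y)$ and*
$$\partial_t\phi+\nabla\phi\cdot f<\gamma\|\nabla\phi\|\quad\text{on }[0,T]\times\Omega\times\mathcal U;\tag{1}$$

*(iii) $y\notin\mathbb X_T(f+d)$ for some wind with $\|d\|\le\gamma$.*

*Proof.* Suppose that a $\gamma$-perturbation $g$ misses $y$. Multiply $g$ by a smooth, compactly supported cutoff equal to one on $\Omega$, and extend it constantly in time beyond $T$. Let $V(t,x)$ be the minimum of $\|\xi(0)-x_0\|$ over trajectories $\xi$ of $g$ with $\xi(t)=x$.

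By Gronwall's inequality, $V$ is Lipschitz on $[0,T+1]\times\mathbb R^n$. It does not increase along trajectories, and $V(0,x_0)=0<V(T,y)$. Thus $\partial_tV+\nabla V\cdot g\le0$ for all $u$ wherever $V$ is differentiable.

Mollify $V$, averaging over later times only. Since $\nabla V$ is bounded and $g$ is uniformly continuous, the mollifications satisfy $\partial_tV_\epsilon+\nabla V_\epsilon\cdot g\le o(1)$ uniformly. Choose $\mu>0$ with $\mu(1+T)<V(T,y)$. For small $\epsilon$, the function $\phi=V_\epsilon-\mu(1+t)$ has the required signs and satisfies $\partial_t\phi+\nabla\phi\cdot g<0$, which implies (1). These strict inequalities survive $C^1$ approximation by a rational polynomial. This proves (ii).

Given (ii), put $d=-\gamma\nabla\phi/(\|\nabla\phi\|^2+\epsilon^2)^{1/2}$. Then $\nabla\phi\cdot d\le-\gamma\|\nabla\phi\|+\gamma\epsilon$. For small $\epsilon$, the function $\phi$ decreases along all trajectories of $f+d$ from $x_0$, which gives (iii). Finally, (iii) implies (i) by definition. ∎

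### C. Ordered Equations in a Free Group

Let $F$ be the free group on $a,b$. By a *retraction* we mean one of the four endomorphisms $\pi$ with $\pi(a)\in\{a,1\}$ and $\pi(b)\in\{b,1\}$. An *ordered system* in unknowns $X_1,\dots,X_k\in F$ has the form
$$\pi_{e,1}(X_1)\,\pi_{e,2}(X_2)\cdots\pi_{e,k}(X_k)\,c_e=1,\qquad e=1,\dots,m,\tag{2}$$
with given retractions $\pi_{e,i}$ and constants $c_e\in F$.

The next lemma puts into this form an encoding due to Büchi and Senger [18]; see [19] for free groups.

**Lemma 1.** *From a Diophantine equation, one can compute an ordered system that is solvable if and only if the equation has an integer solution.*

*Proof.* Rewrite the equation as a system of relations $x=1$, $x+y=z$, and $xy=z$. Let $\pi_a$ and $\pi_b$ be the retractions that keep only $a$ and only $b$, respectively. Represent $x$ by $X=a^x$, imposing $X=\pi_a(X)$. The first two relations become $X=a$ and $XY=Z$.

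For the third, introduce unknowns $U,V$ with
$$U\,ab=ab\,U,\qquad \pi_a(U)=Y,$$
$$V\,Xb=Xb\,V,\qquad \pi_b(V)=\pi_b(U),\qquad \pi_a(V)=Z.$$
Neither $ab$ nor $a^xb$ is a proper power, so each generates its own centralizer. The equations therefore say that $U=(ab)^y$, $V=(a^xb)^y$, and $z=xy$.

Each equation can now be written as $t_1\cdots t_r=1$, where each $t_j$ is a constant or has the form $\pi(X)^{\pm1}$. Replace it by $Y_1\cdots Y_r=1$, with new unknowns appended to the list in this order. To impose $Y_j=t_j$, use $Y_jc^{-1}=1$ if $t_j=c$, and $\pi(X)Y_j=1$ if $t_j=\pi(X)^{-1}$. If $t_j=\pi(X)$, append another unknown $Y'$ and use $\pi(X)Y'=1$ and $Y_jY'=1$. Assigning the trivial retraction to absent unknowns gives (2). ∎

## III. Main Results

Fix an ordered system (2) and a rational $\theta\in(0,1]$. We construct a system that is almost immobile, except on certain sets at certain times, where it is very fast. First a straight segment becomes reachable. Later, a sequence of *walls* is activated, each leading to a target region $H$. A perturbation that denies access to $H$ must keep the reachable set off every wall. Avoiding the first wall forces the segment to spell out values for the unknowns. Each later wall checks one equation.

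### A. Construction of the Nominal System

Put
$$R=10m+10,\quad Q=[-R,R]^2,\quad T=2m+4,\quad K=\lceil10R/\theta\rceil,\quad D=KT.$$
We will compare perturbations of size $K$ with perturbations of size $10R$.

**Planar loops.** For $-m\le j\le m$, let $p_j=(10j,0)$ and $S_j=\{q:|q-p_j|<1\}$.

For $1\le e\le m$, identify $F$ with the fundamental group of $\mathbb R^2\setminus\{p_e,p_{-e}\}$ based at $0$. Here $a$ is represented by a loop in the closed right half-plane winding once counterclockwise about $p_e$, and $b$ by its negative. A path $\sigma$ that avoids $p_{\pm e}$ and has both ends in $S_0$ determines a class $[\sigma]_e\in F$, obtained by closing it inside $S_0$.

For $I\subseteq\{1,\dots,m\}$, consider the polygonal disc
$$O_I=([5,10m+5]\times[5,10])\cup\bigcup_{e\in I}(p_e+[-5,5]^2).$$
Let $\lambda_I$ run from $0$ through $(0,5)$ to $(5,5)$, once counterclockwise around $\partial O_I$, and back to $0$. The classes $[\lambda_I]_e$ and $[-\lambda_I]_e$ are $a$ and $b$ if $e\in I$, and are trivial otherwise. These loops lie in $\{|q|\le R-5\}$, at maximum-norm distance at least $5$ from every $p_j$ with $j\ne0$.

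For each $i$, let $\alpha_i=\lambda_I$ and $\beta_i=-\lambda_{I'}$, where $I=\{e:\pi_{e,i}(a)=a\}$ and $I'=\{e:\pi_{e,i}(b)=b\}$. Substituting these loops into a word $X\in F$ gives
$$[X(\alpha_i,\beta_i)]_e=\pi_{e,i}(X)\qquad\text{for all }e.\tag{3}$$

Let $\Sigma_i\supseteq S_0$ be the open maximum-norm $1$-neighborhood of $\alpha_i\cup\beta_i$. This union is a subgraph of the square grid of mesh $5$, so $\Sigma_i$ deformation retracts onto it. Hence $\alpha_i$ and $\beta_i$ generate the fundamental group of $\Sigma_i$.

Finally, spell each $c_e$ in the loops $\lambda_{\{e\}}$ and $-\lambda_{\{e\}}$, and concatenate the results. This gives a loop $\kappa$, of some length $\ell$, with $[\kappa]_e=c_e$ for all $e$.

**Coordinates in space.** Put
$$z_i=3Di\quad(0\le i\le k+1),\qquad L=z_{k+1}+\ell+2,\qquad M=L+D(R+2).$$
Parametrize $\kappa$ by arclength on $[z_{k+1},z_{k+1}+\ell]$, and set $\kappa=0$ elsewhere. On $\mathbb R^3$ we use the coordinates
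$$z=x_3,\qquad q=(x_1,x_2)/\omega(z),\qquad \omega(z)=1+(|z|-L)_+.$$
We call $z$ the *height*. Products such as $Q\times[2M,3M]$ refer to the coordinates $(q,z)$, while fattenings and speeds refer to $x$.

Since $\omega$ is $1$-Lipschitz, every $x\in Q\times\mathbb R$ and $x'\in\mathbb R^3$ satisfy
$$|q(x')-q(x)|\le(R+1)\|x'-x\|/\omega(x_3').\tag{4}$$
In particular, for such $x$,
$$|x_3|\ge M,\quad\|x'-x\|\le D\quad\Longrightarrow\quad|q(x')-q(x)|<1.\tag{5}$$

**Active sets.** Let $x_0=(0,0,-3M)$, and define
$$\begin{aligned}
\Gamma_0&=\{0\}\times[-3M,M],\qquad H=Q\times[2M,3M],\\
\Gamma&=([p_{-m},p_m]\times\{-3M\})\cup\bigcup_{j\ne0}\{p_j\}\times[-3M,M],\\
N&=\{|q-\kappa(z)|<1\}\cup\bigcup_{i=1}^k\Sigma_i\times(z_i-2,z_i+2).
\end{aligned}$$
The walls are
$$\begin{aligned}
W_0&=\Big(\big(Q\setminus\textstyle\bigcup_{j\ne0}S_j\big)\times[-2M,2M]\Big)\setminus N,\\
W_e&=(\partial S_0\cup\partial S_e\cup\partial S_{-e})\times[-2M,2M],\qquad1\le e\le m.
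\end{aligned}$$

Each of $\Gamma_0$, $\Gamma$, $H$, and $W_e\cup H$ is a connected compact rational polyhedron in $(q,z)$. Only $W_0\cup H$ needs comment. A point of $W_0$ with $|z-z_i|<2$, where $1\le i\le k$, can be raised within $W_0$ to height $z_i+2$. At all other heights, the cross-section of $W_0$ is $Q$ minus finitely many open squares whose closures are disjoint and interior to $Q$. We can therefore move to $\partial Q$ and then up to $H$.

From triangulations of these sets, compute an integer $\Lambda$ such that any two points of any one of them are joined within it by a path of Euclidean length at most $\Lambda/2$.

**Dynamics.** Let $Z$ be the set of pairs $(t,x)$ listed in the following schedule.

| Times | States |
|---|---|
| $[0,1]$ | $\Gamma_0$ |
| $[0,2]$ | $\{x_0\}$ |
| $[2,3]$ | $\Gamma$ |
| $[2e+2,2e+3]$, for $0\le e\le m$ | $W_e$ |
| $[0,T]$ | $H$ |

Put $\delta=1/(5R+5)$ and
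$$\rho_0(t,x)=(\Lambda+K+1)\big(1-\operatorname{dist}((t,x),Z)/\delta\big)_+,$$
where the distance is Euclidean. Let $\Omega$ be a rational box containing the $(K+2)T$-fattening of the projection of $Z$ to $\mathbb R^3$.

The function $\rho_0$ is semialgebraic with a known Lipschitz constant. Bernstein approximation therefore computes a rational polynomial $\rho$ with $|\rho-\rho_0|\le1$ on $[0,T]\times\Omega$. The nominal system is
$$f(t,x,u)=\rho(t,x)u,\qquad u\in\mathcal B_1\subset\mathbb R^3.$$
Assumption 1 holds with $\gamma=K$. Indeed, at points of $\Omega$ farther than $\delta$ from the projection of $Z$, perturbed speeds are at most $K+1$.

### B. Extracting a Solution from a Perturbation

**Lemma 2.** *If $H\not\subseteq\mathbb X_T(g)$ for some $K$-perturbation $g$, then (2) is solvable.*

*Proof.* We write $\mathbb X_t=\mathbb X_t(g)$ and $t_e=2e+5/2$.

*Step 1: the walls are avoided.* On $Z$ we have $\rho\ge\Lambda+K$. For $(t,x)\in Z$ and $\|v\|\le\Lambda$, the map
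$$u\mapsto\big(v-(g-f)(t,x,u)\big)/\rho(t,x)$$
sends $\mathcal B_1$ into itself. Brouwer's theorem gives $u$ with $g(t,x,u)=v$. By Filippov's selection lemma [15], every $\Lambda$-Lipschitz curve with graph in $Z$ is a trajectory of $g$. Consequently,
$$\Gamma_0\subseteq\mathbb X_1,\qquad\Gamma\subseteq\mathbb X_{t_0},\qquad\mathbb X_{t_e}\cap W_e=\emptyset\quad(0\le e\le m).\tag{6}$$
For the last assertion, a state in $W_e$ at time $t_e$ could be steered to $H$ and then to any point of $H$ at time $T$.

Let $\Phi_{s,t}$ be the flow of $g(\cdot,\cdot,0)$. Since $f(\cdot,\cdot,0)=0$, it is a homeomorphism of $\mathbb R^3$ moving each point by at most $D$. It maps $\mathbb X_s$ into $\mathbb X_t$ for $s\le t$.

*Step 2: the first wall determines the unknowns.* Consider the path
$$\sigma(s)=\Phi_{1,t_0}(0,0,s),\qquad -M\le s\le M.$$
Its height differs from $s$ by at most $D$, and its endpoints lie in $N$ by (5). The part of $\partial N$ with $|z|\le2M$ is contained in $W_0$. Hence (6) implies that $\sigma$ lies entirely in $N$.

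Cut $\sigma$ at $s_i=z_i-3D/2$, for $1\le i\le k+1$. The height of $\sigma(s_i)$ belongs to $[z_{i-1}+D/2,\,z_i-D/2]$, where the cross-section of $N$ is $S_0$. The pieces of $q\circ\sigma$ are as follows.

- For $s\le s_1$, the path stays in $S_0$.
- For $s_i\le s\le s_{i+1}$, the height stays in $[z_{i-1}+D/2,\,z_{i+1}-D/2]$, so the path stays in $\Sigma_i$. Once closed inside $S_0$, it is homotopic in $\Sigma_i$ to $X_i(\alpha_i,\beta_i)$ for some $X_i\in F$.
- For $s\ge s_{k+1}$, we have $|q-\kappa(z)|<1$, and the height runs from below $z_{k+1}$ to above $L$. A straight-line homotopy to $\kappa(z(\sigma(s)))$ shows that this piece has the same classes as $\kappa$.

The words $X_i$ do not depend on $e$. By (3),
$$[q\circ\sigma]_e=\pi_{e,1}(X_1)\cdots\pi_{e,k}(X_k)\,c_e.\tag{7}$$

*Step 3: the remaining walls verify the equations.* Fix $e\ge1$, and put $\Phi=\Phi_{t_0,t_e}$ and $A_j=\{p_j\}\times\mathbb R$. We claim that
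$$\Phi(A_j)\subseteq S_j\times\mathbb R\quad(j=\pm e),\qquad\Phi\circ\sigma\subseteq S_0\times\mathbb R.\tag{8}$$
For points of $A_j$ with $|z|\ge M$, this follows from (5). The part of $A_j$ with $|z|\le M$ lies in $\Gamma$. Its image is a path in $\mathbb X_{t_e}$ with heights in $[-2M,2M]$ and endpoints in $S_j\times\mathbb R$. By (6), it cannot meet $\partial S_j\times\mathbb R$. The same argument applies to $\Phi\circ\sigma=\Phi_{1,t_e}(0,0,\cdot)$, proving (8).

Let $\tau$ be the boundary of the rectangle
$$x_1=0,\qquad0\le x_2\le D+2\omega(M+D),\qquad|x_3|\le M.$$
One side is the segment used to define $\sigma$. Every point within distance $D$ of the other three sides has its $q$-coordinate in
$$S^*=\{|q_1|<1\}\cup\{q_2>1\}.$$
This set is star-shaped about $(0,2)$, contains $S_0$, and misses $S_{\pm e}$.

By (8), the loop $\Phi_{1,t_e}\circ\tau$ lies in $S^*\times\mathbb R$ and is null-homotopic in the complement of $\Phi(A_e\cup A_{-e})$. Applying $\Phi^{-1}$ shows that $\Phi_{1,t_0}\circ\tau$ is null-homotopic in the complement of $A_e\cup A_{-e}$. Its $q$-projection consists of $q\circ\sigma$ followed by a path in $S^*$. Thus $[q\circ\sigma]_e=1$, and (7) shows that the $X_i$ solve (2). ∎

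### C. Constructing a Perturbation from a Solution

Solutions of (2) can be arbitrarily long, so we must perform arbitrarily complicated motions at bounded speed. We do so by shrinking them, as in the Alexander trick.

A *horizontal isotopy* is a smooth family of diffeomorphisms $\psi_s$, $0\le s\le1$, with $\psi_0=\mathrm{id}$, that preserve height and equal the identity outside $Q\times[1-L,L-1]$.

**Lemma 3.** *Let $\psi_s$ be a horizontal isotopy, and let $J$ be a time interval of length $3/5$. There is a horizontal wind with $\|d\|\le9R$, vanishing for $t\notin J$ and for $|z|\ge L$, whose flow across $J$ agrees with $\psi_1$ on $Q\times\mathbb R$.*

*Proof.* Choose a smooth $\vartheta:\mathbb R\to[0,1]$ equal to one for $|z|\le L-1$ and zero for $|z|\ge L$. For $0<\epsilon<1$, let $C_s$ multiply $(x_1,x_2)$ by $1-s(1-\epsilon)\vartheta(z)$. Run the three isotopies
$$C_s,\qquad C_1\circ\psi_s,\qquad C_{1-s}\circ\psi_1$$
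in succession. Points starting in $Q\times\mathbb R$ have speed at most $\sqrt2R$ during the first and third. During the second, their speed is at most $\epsilon\max\|\partial_s\psi_s\|$, which is below $R$ for small $\epsilon$.

Give each isotopy a third of $J$, using a smooth time change that is constant near the ends and has derivative at most $11/2$. These points then move at speed below $8R$. Multiply the resulting velocity field by a smooth cutoff of its norm, equal to one below $8R$ and zero above $9R$. This leaves their trajectories unchanged. ∎

**Lemma 4.** *If (2) is solvable, there are $10R$-perturbations $g^+$ and $g^-$ with*
$$\mathbb X_T(g^\pm)\subseteq\{\pm x_2\ge R,\ x_3\le M+1\}.$$

*Proof.* Let $X_1,\dots,X_k$ be a solution. Radii of planar squares are measured in the maximum norm.

*Step 1: the isotopies.* Let $\hat\xi:\mathbb R\to\mathbb R^2$ traverse $X_i(\alpha_i,\beta_i)$ on $[z_i-1,z_i+1]$, for $1\le i\le k$, and agree with $\kappa$ elsewhere. Choose a smooth $\xi$ with $|\xi-\hat\xi|\le1/5$ that vanishes for $|z|\ge L-3/2$. By (2) and (3), $[\xi]_e=1$ for all $e$.

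The open set
$$\{|q|<R-4,\ |q-p_e|>4,\ |q-p_{-e}|>4\}$$
contains $\xi$, and its inclusion in $\mathbb R^2\setminus\{p_{\pm e}\}$ is a homotopy equivalence. Within it, there is therefore a smooth homotopy $\zeta^e_s(z)$ from $\xi$ to $0$ that vanishes for $|z|\ge L-1$. Also put $\zeta^0_s=s\xi$.

Choose a smooth $\chi$ equal to one for $|q|\le3/2$ and zero for $|q|\ge2$. For $0\le e\le m$, the horizontal field
$$\chi\big(q-\zeta^e_s(z)\big)\,\partial_s\zeta^e_s(z)$$
generates a horizontal isotopy, whose final map we denote by $\psi^e$. At each height, $\psi^0$ translates the square of radius $3/2$ about $0$ to the one about $\xi(z)$. For $e\ge1$, the map $\psi^e$ translates this square back and fixes the squares of radius $3/2$ about $p_{\pm e}$.

*Step 2: clearance from the walls.* Put
$$P=\psi^0\big((\Gamma_0)_{+\delta}\big)\cup\Gamma_{+\delta}.$$
By (4), moving a point of $Q\times\mathbb R$ by at most $\delta$ changes $q$ and $z$ by at most $1/5$. Thus $P$ lies below height $M+1$. At each height $z\ge-2M-1$, it is contained in the closed squares of radius $1/5$ about $\xi(z)$ and the $p_j$, $j\ne0$. These centers are more than $4$ apart. We claim that
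$$P\cap(W_0\cup H)_{+\delta}=\emptyset,\qquad\psi^e(P)\cap(W_e\cup H)_{+\delta}=\emptyset\quad(1\le e\le m).\tag{9}$$

The height bound takes care of $H$. Suppose that $(q',z')\in W_0$ is within distance $\delta$ of $(q,z)\in P$. Since $q'\notin S_j$ for $j\ne0$, we must have $|q'-\hat\xi(z)|\le3/5$. If $|z-z_i|\le1$ for some $1\le i\le k$, then $q'\in\Sigma_i$ and $|z'-z_i|<2$. Otherwise $|q'-\kappa(z')|\le4/5$, because $\kappa$ is $1$-Lipschitz. In both cases $(q',z')\in N$, a contradiction.

For $e\ge1$, at heights $z\ge-2M-1$, the set $P$ misses the frames $1/5<|q-c|\le3/2$ centered at $c=\xi(z),p_e,p_{-e}$. Hence $\psi^e(P)$ misses the corresponding frames centered at $0,p_e,p_{-e}$. These contain $(W_e)_{+\delta}$, which proves (9).

*Step 3: the winds.* Let $J_e=[2e+6/5,\,2e+9/5]$ for $0\le e\le m+1$. Use Lemma 3 to realize $\psi^0$ on $J_0$, $\psi^1$ on $J_1$, and $\psi^e\circ(\psi^{e-1})^{-1}$ on $J_e$ for $2\le e\le m$. On $J_{m+1}$, use a spatially constant wind that translates by $(0,\pm2R,0)$. This defines horizontal winds with $\|d^\pm\|\le9R$ that vanish at all other times.

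We follow the reachable set of $\rho_0u+d^\pm$. Before $J_0$, it stays in $(\Gamma_0)_{+\delta}$. During $J_0$, the control acts only in $(\{x_0\}\cup H)_{+\delta}$, where the wind vanishes. At the end of $J_0$, the reachable set therefore lies in $P$.

Between $J_0$ and $J_1$, the control acts only in $\Gamma_{+\delta}\cup(W_0\cup H)_{+\delta}$. By (9), the reachable set stays in $P$.

During each later $J_e$, the control acts only in $H_{+\delta}$, which horizontal motion does not approach. Between $J_e$ and $J_{e+1}$, it acts only in $(W_e\cup H)_{+\delta}$. By induction and (9), for $1\le e\le m$ the reachable set lies in $\psi^e(P)$ at the end of $J_e$ and stays there until $J_{e+1}$.

Now $\psi^m(P)\subseteq\{|x_2|\le R\}$. Indeed, for $|z|\le L$ it lies over $Q$, and elsewhere it is within $\delta$ of the plane $x_2=0$. The last translation gives the required inclusions for $\rho_0u+d^\pm$.

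Finally, put
$$\tilde\rho=\min\{\max\{\rho_0,\rho-1\},\rho+1\},\qquad g^\pm=\tilde\rho u+d^\pm.$$
These dynamics are regular, and $\|g^\pm-f\|\le9R+1\le10R$ everywhere. Their trajectories stay in $\Omega$, where $\tilde\rho=\rho_0$. ∎

### D. Undecidability of Inner Approximation

**Theorem 1** (A ball or the empty set). *Let $\theta\in(0,1]$ be rational. From a Diophantine equation, one can compute a polynomial system*
$$\dot x=\rho(t,x)u,\qquad x\in\mathbb R^3,\quad u\in\mathcal B_1,\quad t\in[0,1],\tag{10}$$
*that satisfies Assumption 1 with $\gamma=1$ and has the following properties.*

*(i) If the equation has no integer solution, then $\mathcal B_1\subseteq\mathbb G_1$.*

*(ii) If it has an integer solution, then two $\theta$-perturbations have final reachable sets disjoint from each other and from $\mathcal B_2$. In particular, $\mathbb G_\theta=\emptyset$.*

*No algorithm distinguishes these two cases.*

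*Proof.* Apply Lemma 1 and the construction above. The set $H$ contains the ball of radius $D$ about $(0,0,5M/2)$, and the concentric ball of radius $2D$ lies above height $M+1$. Move their center to the origin, divide lengths by $D$, and divide time by $T$. Velocities are then divided by $K$.

Since $10R/K\le\theta$, Lemmas 2 and 4 give (i) and (ii). By Matiyasevich's theorem [20], the set of Diophantine equations without integer solutions is $\Pi^0_1$-complete. In particular, it is neither decidable nor recursively enumerable. ∎

**Corollary 1.** *Problem 1 has no solution for any $\theta$, even for systems (10). Moreover, for these systems, no algorithm approximates the margin $\sup\{\gamma\in(0,1]:0\in\mathbb G_\gamma\}$, with $\sup\emptyset=0$, within any fixed factor.*

*Proof.* An algorithm for Problem 1 would produce output exactly in case (i), so it would enumerate the unsolvable equations. The margin is $1$ in case (i) and at most $\theta$ in case (ii), and $\theta$ is arbitrary. ∎

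**Corollary 2.** *For polynomial systems satisfying Assumption 1 with rational $\gamma>0$, one can compute a decreasing sequence of compact semialgebraic sets with intersection $\mathbb G_\gamma$. For systems (10), deciding whether $0\in\mathbb G_1$ is $\Pi^0_1$-complete. When $0\notin\mathbb G_1$, the least degree of a barrier excluding $0$ has no computable bound in terms of the system.*

*Proof.* Tarski's algorithm decides whether a given $\phi$ satisfies (1) and $\phi(0,x_0)<0$. Enumerate all such $\phi$, and successively intersect $\Omega$ with the sets $\{\phi(T,\cdot)\le0\}$. By Proposition 1, the intersection is $\mathbb G_\gamma$. Membership is therefore $\Pi^0_1$, and Theorem 1 gives hardness. The existence of a barrier of a prescribed degree is also decidable by Tarski's algorithm, so a computable degree bound would decide membership. ∎

*Remark 1.* By Proposition 1, winds alone make the GRS empty in case (ii). Lemma 2, in turn, does not use convexity of the velocity sets. The choice between a ball and the empty set thus remains undecidable for every class of changes lying between smooth winds and all continuous changes that are locally Lipschitz in $x$.

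## IV. Approximation from a Trajectory Deviation Bound

The method of [1] retains only a bound on the trajectory deviation. We now show that the best use of this reduced information is computable.

Let $\mathbb U$ be the space of controls with the $L^1$ metric, and let $E:\mathbb U\to\mathbb R^n$ be the nominal endpoint map. Changed dynamics, together with a continuous map from $\mathcal U$ to the diminished input set, define another continuous endpoint map $\bar E$. After scaling the axes, a hyperrectangular deviation bound reads $|\bar E-E|\le\eta$. Define
$$r(y)=\inf\Big\{\sup_{\mathbb U}|\bar E-E|:\ \bar E:\mathbb U\to\mathbb R^n\text{ continuous},\ y\notin\bar E(\mathbb U)\Big\}.$$
Every state with $r(y)>\eta$ is reachable by the off-nominal system. No state with $r(y)<\eta$ can be certified from continuity and the deviation bound alone.

*Remark 2.* The depth $r$ may be smaller than the distance to the boundary of the nominal reachable set. Consider $\dot w=(u_1+iu_2)w$ in $\mathbb C$, with $w(0)=1$, $T=1$, $|u_1|\le1$, and $|u_2|\le\pi$. The reachable set is an annulus with $-1$ in its interior. Replacing $u_2$ by $(1-\epsilon)u_2$ moves trajectories by $O(\epsilon)$ and makes $-1$ unreachable. Thus $r(-1)=0$. A deviation bound and connectedness therefore do not, by themselves, justify the shrinking step in [1, Theorem 2(iii)].

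**Theorem 2** (Computability of the depth). *Consider a polynomial control-affine system, in any dimension, whose nominal trajectories stay in the given box $\Omega$. Suppose that $\mathcal U$ is convex with nonempty interior. Then $r$ is $1$-Lipschitz in the maximum norm, and an algorithm computes $r(y)$ to any prescribed accuracy for rational $y$.*

The criterion in the proof is that of [13, Lemma 3.3]. The additional observation is that, on a convex domain, their extension problem reduces to a null-homotopy problem. Contractibility of the control space also underlies the reachability certificates of [21].

*Proof.* The Lipschitz property follows by translating $\bar E$.

Fix $\epsilon>0$. For a rational polytope $\mathcal U'\subseteq\mathcal U$, identify $C=(\mathcal U')^\nu$ with the controls that are constant on $\nu$ equal time intervals and take values in $\mathcal U'$. Define a continuous map $\Pi:\mathbb U\to C$ by averaging on each interval and projecting to $\mathcal U'$.

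The difference between a control and its averages has a primitive of size $O(1/\nu)$. Integration by parts and Gronwall's inequality give
$$|E\circ\Pi-E|\le c\,\big(1/\nu+d_{\mathrm H}(\mathcal U,\mathcal U')\big),$$
where $d_{\mathrm H}$ is the Hausdorff distance and $c$ is computable. Choose $\nu$ and $\mathcal U'$ to make this at most $\epsilon$. By numerical integration, compute a rational piecewise linear map $E_0$ with $|E_0-E|\le\epsilon$ on $C$.

Let $r_0$ be the depth defined by $E_0$ on $C$. Restriction to $C$ and composition with $\Pi$ show that $|r-r_0|\le2\epsilon$.

Translate so that $y=0$. For rational $s>0$, consider
$$E_0:\{u\in C:|E_0(u)|\ge s\}\longrightarrow\mathbb R^n\setminus\{0\},\tag{11}$$
regarding a map with empty domain as null-homotopic. If $r_0(0)<s$, a straight-line homotopy joins (11) to the restriction of a zero-free map on $C$. Since $C$ is contractible, (11) is null-homotopic.

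Conversely, if (11) is null-homotopic, homotopy extension gives a zero-free extension to $C$. Given $\epsilon'>0$, multiply it by a continuous factor in $(0,1]$ that is a sufficiently small constant where $|E_0|\le s$ and equals one where $|E_0|\ge s+\epsilon'$. The result is zero-free and within $s+\epsilon'$ of $E_0$. Hence $r_0(0)\le s$.

It remains to decide whether (11) is null-homotopic. Compute a simplicial approximation with target $S^{n-1}$. Homotopy of maps from a finite complex to a simply connected finite complex is decidable [22, Theorem A], which covers $n\ge3$. For $n=2$, test whether the induced map on $H^1(\cdot\,;\mathbb Z)$ vanishes. For $n=1$, test whether the sign is constant. Bisection in $s$ now approximates $r_0(0)$. ∎

## V. Conclusion

We have shown that a magnitude bound on a change in dynamics defines a guaranteed reachable set that no general algorithm can approximate from the inside. This holds for driftless, time-varying polynomial systems in three dimensions, even with an arbitrarily large fixed relaxation of the bound. Under the assumptions of Corollary 2 and Theorem 2, convergent outer approximations and the optimal use of a deviation bound remain computable.

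These are worst-case results, and we make no efficiency claim for the algorithms. We leave open the planar case of Problem 1 and the smallest dimension in which undecidability persists under derivative bounds.

## Appendix: Generalizations

### A. Higher Dimensions

Theorem 1 extends to every $n>3$ after appending $\dot y=2v$ to (10), with $y(0)=0\in\mathbb R^{n-3}$ and $\|v\|\le1$. The same two perturbations prove (ii).

For (i), Proposition 1 reduces the claim to winds $(d',d'')$ of norm at most one. Given a target $(x_*,y_*)\in\mathcal B_1$, choose $v=(y_*-d'')/2$, so that $y=ty_*$. The first three coordinates then obey (10) with the wind $d'(t,x,ty_*)$, and they can reach $x_*$.

### B. Changes with Bounded Derivatives

The winds in Lemma 4 may have very large derivatives. In higher dimension, undecidability does not depend on this. The following construction is a dynamic version of the reduction for equations with inequalities in [13].

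**Theorem 3.** *Fix an integer $k\ge0$ and $\theta\in(0,1]$. Consider control-affine systems in $\mathbb R^{13}$ with $T=3$ and bounded, Lipschitz, piecewise polynomial coefficients given by rational data. No algorithm distinguishes the following cases:*

*(i) $\mathcal B_1\subseteq\mathbb G_1$;*

*(ii) each point of $\mathcal B_\theta$ is unreachable under some wind whose partial derivatives of orders $0,\dots,k$ have norm at most $\theta$.*

*Proof.* We use the following result of [14], stated also in [13, Theorem 2.2]. Given a finite four-dimensional simplicial complex $X$, a subcomplex $A$, and a simplicial map $\varphi:A\to S^2$, it is undecidable whether $\varphi$ extends continuously to $X$. We take $S^2$ to be the boundary of the standard octahedron in $\mathbb R^3$.

Embed $X$ linearly, with rational vertices, in $\mathcal B_{1/2}\subset\mathbb R^9$. Triangulate $[-1,1]^9$ so that subdivisions of $X$ and $A$ are full subcomplexes. Define piecewise linear maps by setting $\mu=1$ on the vertices of $X$, and $\lambda=1$ and $\bar\varphi=\varphi$ on the vertices of $A$. Set each map to zero on its remaining vertices and outside the cube.

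The polyhedra $N_X=\{\mu\ge1/2\}$ and $N_A=\{\lambda\ge1/2\}\subseteq N_X$ deformation retract onto $X$ and $A$. By fullness, $\bar\varphi\ne0$ on $N_A$. Put $h=(2\lambda-1)_+\bar\varphi$.

Let $b_1,b_2\ge0$ be continuous piecewise linear functions of integral one, supported in $[0,1]$ and $[1,2]$, respectively. Let $b_3(t)=2(t-2)_+$. Starting at the origin of $\mathbb R^9\times\mathbb R\times\mathbb R^3$, consider
$$\dot y=3(b_1+b_3)u,\qquad\dot s=2b_2\,(1-\mu(y))+b_3v,\qquad\dot w=b_2\,h(y),$$
with $\|u\|\le1$ and $|v|\le1$.

Suppose that $\varphi$ does not extend. Take a wind and a target $(y_*,s_*,w_*)$, both of norm at most $\gamma$. For $\zeta\in X$, use $(u,v)=(\zeta/3,0)$ on $[0,1]$ and zero control on $[1,5/2]$. On the latter interval, $y=\zeta+O(\gamma)$ and $s=O(\gamma)$, with computable constants. Since $b_3\ge1$ afterwards, for small $\gamma$ the controls can cancel the wind in $(y,s)$ and move these coordinates linearly to $(y_*,s_*)$.

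The resulting map $\zeta\mapsto w(3)-w_*$ is continuous and equals $h+O(\gamma)$. For a computable rational $\gamma>0$, it is within $1/2$ of $\varphi$ on $A$. Since $\|\varphi\|\ge1/\sqrt3$, it is then homotopic to $\varphi$ on $A$ through zero-free maps. It must have a zero on $X$, since otherwise $\varphi$ would extend. Proposition 1 gives $\mathcal B_\gamma\subseteq\mathbb G_\gamma$.

Suppose instead that $\varphi$ extends. The deformation retractions and homotopy extension give a zero-free extension of $\bar\varphi|_{N_A}$ to $N_X$. Approximate it by a smooth, compactly supported map $\Theta$ with $\Theta\ne0$ on $N_X$ and $\Theta\cdot\bar\varphi>0$ on $N_A$. Add $\epsilon b(t)\Theta(y)$ to $\dot w$, where $b$ is smooth, is supported in $[1,2]$, and has integral one.

On $[1,2]$, the coordinate $y$ has a constant value $\zeta$. The condition $s(3)=0$ forces $\zeta\in N_X$. In that case $w(3)=h(\zeta)+\epsilon\Theta(\zeta)$ has positive inner product with $\Theta(\zeta)$. Thus the subspace $\{s=0,\ w=0\}$ is unreachable for every $\epsilon>0$.

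In both cases, rescale space by $1/\gamma$. The first case becomes (i). In the second, the dynamics do not depend on $(s,w)$, so an additional constant wind of norm at most $\theta/3$ translates the unreachable subspace through any prescribed point of $\mathcal B_\theta$. Taking $\epsilon$ small gives (ii). ∎
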